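\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{hypo}{Hypotheses}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{Global Regulation of a Class of Food Webs with Unknown Kinetics:\\ an Exact Conversion Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a stirred reactor in which $n$ populations turn a feed into gas through a web of $n$ substrates. The only input is the dilution rate. Each population grows on its own substrate, without decay or retention. Its growth rate is an unknown, possibly non-monotone function of that substrate (of class $C^1$ and constant on no interval), times an unknown positive factor that is common to all populations and may depend on time and on the whole state. We prove that the stoichiometry alone determines a threshold $\theta^\star<1$ on the prescribed conversion. At or above it, a dilution rate proportional to the gas flow drives every strongly positive trajectory to an equilibrium that has the prescribed conversion and retains every population. This equilibrium is unique and globally asymptotically stable if the growth functions increase on the range of residual concentrations. Below the threshold, no causal feedback from the gas flow and the total substrate achieves such convergence for all kinetics and all initial states of plant and controller. For a chain of $n$ reactions, $\theta^\star=1-n/\lfloor (n+1)^2/4\rfloor$, which is $1/3$ for four steps. We also bound the threshold of every acyclic web.

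\medskip
\noindent{\bf Keywords:} Positive systems, Unknown kinetics, Output feedback, Anaerobic digestion.
\end{abstract}

\section{Introduction}

Mass balance models of bioreactors are positive systems whose stoichiometry is fairly well known and whose reaction rates are not \cite{BD}. Mailleret, Gouz\'e and Bernard \cite{MGB}, extending \cite{MBS04}, showed how to control such a system when a single rate is unknown but measured. With an input proportional to the measurement, the unknown function factors out of the closed loop and only changes the speed along the orbits. They also report that this law works on a real anaerobic digester, although a digester runs many reactions and only its gas outflow is fed back.

The global results that we know of for feedback from the gas flow concern one or two successive reactions. Two-step digestion models are treated in \cite{MBS03,DK}. The effect of biomass decay on the proportional law is studied in \cite{SK,KLKC}. With several reactions, mass balance still forces the total substrate to its set point. The unknown rates no longer factor out, however, and they govern a hidden dynamics of dimension $n-1$, which may lose a population or oscillate.

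Here we determine exactly when this can happen, for any number of reactions. We consider webs with one population per substrate and no decay or retention. Each growth rate is an unknown function of the corresponding substrate, times a common unknown factor. No monotonicity or slope bound is assumed. The answer is a threshold on the conversion, that is, on the fraction of the feed recovered as gas. From the threshold upwards, the law of \cite{MGB} makes every strongly positive trajectory converge to a coexistence equilibrium, for all kinetics in the class. Below it, no feedback from the gas flow and the total substrate can guarantee this from all initial states, even if it is dynamic or adaptive.

Section 2 defines the threshold, and Section 3 states and proves the main result. Section 4 computes the threshold for chains and bounds it for acyclic webs. Examples and a discussion follow.

\section{Preliminaries}

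\subsection{Notations}

Throughout, $n\geq2$. We write $v\geq0$ if all components of $v$ are non-negative. We write $v\gg0$, and call $v$ \emph{strongly positive}, if they are all positive. Moreover:
\begin{itemize}
\item $\one$ is the vector of ones and $e_1,\dots,e_n$ is the canonical basis.
\item $v\cdot w$ is the scalar product and $v\circ w$ is the componentwise product.
\item $A_{IJ}$ is the submatrix of $A$ with rows in $I$ and columns in $J$.
\item GAS stands for globally asymptotically stable.
\end{itemize}

\subsection{Food webs and admissible conversions}

A food web is given by an $n\times n$ matrix $P$ and a feed composition $b\in\R^n$. Reaction $j$ consumes substrate $j$, passes a fraction $P_{jk}$ of it to substrate $k$, and releases the remaining fraction $\ell_j$ as gas. We set
\[R=I-P^T,\qquad \ell=\one-P\one=R^T\one .\]

\begin{hypo}[H1]\
\begin{enumerate}
\item $P\geq0$, $\ell\geq0$, and the spectral radius of $P$ is less than $1$.
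\item $b\geq0$, $\one\cdot b=1$, and $\xi^0=R^{-1}b\gg0$.
\end{enumerate}
\end{hypo}

So every substrate leads to gas, and every substrate is reached by the feed. By H1-1, $R$ and its principal submatrices have positive determinants and non-negative inverses.

For a \emph{conversion} $\theta\in(0,1)$, let
\[\Sigma_\theta=\{s\gg0:\ \one\cdot s=1-\theta\},\qquad \xi(s)=R^{-1}(b-s).\]
Then $\ell\cdot\xi(s)=\theta$ on the closure $\overline\Sigma_\theta$. For $\xi\in\R^n$ with $\ell\cdot\xi>0$, define
\[L(\xi)=\Big(R-\frac{R\xi\,\ell^T}{\ell\cdot\xi}\Big)\diag(\xi),\qquad Q_\xi(v)=v\cdot L(\xi)v .\]
We have $L(\xi)\one=L(\xi)^T\one=0$. Hence $Q_\xi(v)$ is unchanged when a multiple of $\one$ is added to $v$, and we may normalize $v$ by $(\ell\circ\xi)\cdot v=0$. For such $v$ and $\xi=\xi(s)$, we have $Q_\xi(v)=v\cdot R(\xi\circ v)$, which rearranges to
\begin{equation}\label{form}
2Q_\xi(v)=\sum_{j,k}\xi_jP_{jk}(v_j-v_k)^2+\sum_j(\ell_j\xi_j+b_j-s_j)\,v_j^2 .
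\end{equation}
Take $s=0$. Every index is joined by a path to an index $j$ with $\ell_j>0$, so
\begin{equation}\label{centre}
Q_{\xi^0}(v)>0\quad\text{for all }v\notin\R\one .
\end{equation}

\begin{defn}[Admissible Conversion]
A conversion $\theta$ is admissible iff, for all $s\in\Sigma_\theta$, we have $\xi(s)\gg0$ and $Q_{\xi(s)}(v)>0$ for all $v\notin\R\one$.
\end{defn}

\begin{prop}\label{threshold}
Under H1 there is a number $\theta^\star\in[0,1)$, depending only on $(P,b)$, such that $\theta\in(0,1)$ is admissible iff $\theta\geq\theta^\star$.
\end{prop}

\noindent{\bf Proof.}
Both conditions of the definition are invariant under positive scaling of $\xi$. They can thus be tested on
\[K_\theta=\theta^{-1}\xi(\Sigma_\theta)=\{p:\ \ell\cdot p=1,\ \theta Rp\ll b\}.\]
Since $b\geq0$, we have $K_\theta=\bigcup_{\theta<\theta'<1}K_{\theta'}$. So $\theta$ is admissible iff every $\theta'\in(\theta,1)$ is. By (\ref{centre}) and continuity, all $\theta$ close to $1$ are admissible. \qed

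\section{Main result}

\subsection{The class of systems}

Let $s\in\R^n_+$ be the substrates, $x\in\R^n_+$ the populations, $u\geq0$ the dilution rate and $y$ the gas flow. The reactor is
\begin{equation}\label{sys}
\begin{aligned}
\dot s&=u\,(b-s)-R\psi, &\qquad \psi_j&=\phi(t,s,x)\,\mu_j(s_j)\,x_j,\\
\dot x&=\psi-u\,x, & y&=\ell\cdot\psi .
\end{aligned}
\end{equation}
We write $\mu(s)=(\mu_j(s_j))_j$, and $\sigma=\one\cdot s$ for the total substrate. The \emph{kinetics} $(\mu,\phi)$ are unknown, apart from the following.

\begin{hypo}[H2]\
\begin{enumerate}
\item Each $\mu_j$ is $C^1$ on $\R_+$, vanishes at $0$, is positive elsewhere, and is constant on no interval.
\item $\phi$ is continuous and locally Lipschitz in $(s,x)$. For each bounded set $B\subset\R_+^{2n}$, it lies between two positive constants on $\R_+\times B$.
\end{enumerate}
\end{hypo}

We allow very general controllers, which may measure $\sigma$ as well as $y$.

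\begin{defn}[Output Feedback]
An output feedback is a family of causal maps $\mathcal C_\zeta$, indexed by an arbitrary set of internal states $\zeta$. Each map turns continuous signals $w=(y,\sigma)$ on $\R_+$ into locally bounded measurable inputs $u\geq0$. The internal state summarizes the past: for all $\zeta$, $w$ and $T\geq0$, there is a $\zeta'$ with $\mathcal C_{\zeta'}[w(T+\cdot)]=\mathcal C_\zeta[w](T+\cdot)$.
\end{defn}

This covers static, dynamic, adaptive and delayed laws. It covers time-varying laws too, with the clock as part of $\zeta$.

\begin{defn}[Regulation]
An output feedback regulates the web at conversion $\theta$ iff the following holds for all kinetics satisfying H2, all $\zeta$ and all $(s(0),x(0))\gg0$. The closed loop has a solution on $\R_+$, and each such solution $(s,x)$ converges to a strongly positive point with $\sigma=1-\theta$.
\end{defn}

\subsection{Main result}

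\begin{thm}\label{main}
Let H1 hold and let $\theta\in(0,1)$. The following are equivalent:
\begin{enumerate}
\item[(a)] $\theta\geq\theta^\star$.
\item[(b)] The web is regulated at conversion $\theta$ by the control law
\begin{equation}\label{law}u=y/\theta .\end{equation}
\item[(c)] The web is regulated at conversion $\theta$ by some output feedback.
\end{enumerate}
Suppose moreover that $\theta\geq\theta^\star$, that H2 holds, and that each $\mu_j$ is increasing on $[0,1-\theta]$. Then system (\ref{sys}) under (\ref{law}) has a single strongly positive equilibrium, which is GAS on $\mathrm{int}(\R^{2n}_+)$.
\end{thm}

We start with the usual mass balances \cite{BD}. Let $z=s+Rx-b$. For every input,
\begin{equation}\label{balance}
\dot z=-uz,\qquad \dot\sigma=u(1-\sigma)-y .
\end{equation}
Under (\ref{law}) the second equation reads $\dot\sigma=u(1-\theta-\sigma)$, so that
\begin{equation}\label{delta}
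\delta=|z|+|\sigma-1+\theta|\quad\text{satisfies}\quad\dot\delta=-u\delta .
\end{equation}
The open orthant is forward invariant, and (\ref{delta}) shows that solutions are bounded. The closed loop vector field is $\phi$ times the field obtained for $\phi\equiv1$. As in \cite{MGB}, the factor $\phi$ therefore only reparametrizes the orbits, and \emph{under (\ref{law}) we may assume $\phi\equiv1$}. With $v=\mu(s)-u\one$, the closed loop is then
\begin{equation}\label{closed}
\dot x=x\circ v,\qquad \dot s=-R(x\circ v)-uz .
\end{equation}
Suppose that $\xi\gg0$ on $\Sigma_\theta$. The set where $\delta=0$ is $\M=\{(s,\xi(s)):s\in\overline\Sigma_\theta\}$. On $\M$ we have $(\ell\circ\xi)\cdot v=0$, and (\ref{closed}) reduces to
\begin{equation}\label{reduced}
\dot s=-L(\xi(s))\,\mu(s).
\end{equation}

The proof of Theorem \ref{main} uses three lemmas. The first gives convergence for admissible conversions. The other two produce oscillations.

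\begin{lem}\label{conv}
Let $\theta$ be admissible and let H2 hold. Then every strongly positive solution of (\ref{sys}) under (\ref{law}) converges to a strongly positive equilibrium in $\M$.
\end{lem}

\noindent{\bf Proof (Lemma \ref{conv}).}
Fix a solution $X=(s,x)$. The positive constants $c,C$ may depend on it and change from line to line.

\emph{Step 1: exponential approach to $\M$.} The solution is bounded and $\sigma\geq\min(\sigma(0),1-\theta)>0$. Hence $\sum_j\mu_j(s_j)\geq c$, and
\[\frac{d}{dt}\sum_j\ln x_j\geq c-nu .\]
Since $x$ is bounded, there is an $a>0$ with $\int_0^tu\geq at-C$. Thus $\limsup u>0$ and $\delta\leq Ce^{-at}$. The point of $\M$ with substrates $(1-\theta)s/\sigma$ lies within $C\delta$ of $X$.

\emph{Step 2: a Lyapunov function.} We use a function of Lur'e--Persidskii type (see \cite{KB}):
\[V(s)=\sum_j\int_0^{s_j}\mu_j(r)\,dr .\]
On $\M$, equation (\ref{reduced}) gives $\dot V=-Q_{\xi(s)}(v)\leq0$. Near a point of $\M$ with $s\gg0$, admissibility and $(\ell\circ\xi)\cdot v=0$ give $\dot V\leq-c|v|^2$ on $\M$. Both $\dot V$ and $v$ are locally Lipschitz functions of the state. So along our solution $\dot V\leq Ce^{-at}$ at all times, and
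\begin{equation}\label{diss}
\dot V\leq-c|v|^2+Ce^{-at}
\end{equation}
while $X$ is near such a point. In particular $V$ has a limit $V_\infty$. The $\omega$-limit set $\Omega\subset\M$ is compact, connected and invariant. On it, $V=V_\infty$ and hence $Q_{\xi(s)}(v)=0$.

\emph{Step 3: points of $\Omega$ with $u>0$ are strongly positive equilibria.} Take such a point $(s,\xi)$, and suppose that $Z=\{j:s_j=0\}$ is not empty. The full orbit of the point lies in $\R^{2n}_+$, so for $j\in Z$,
\[0=\dot s_j=ub_j+\sum_{k\notin Z}P_{kj}\,\mu_k(s_k)\,\xi_k .\]
Thus $b_j=0$, and $P_{kj}\xi_k=0$ for $k\notin Z$. The equation $R\xi=b-s$ now gives $R_{ZZ}\xi_Z=0$, so $\xi_Z=0$.

Fix $j\in Z$ and let $g\geq0$ be the $j$-th row of $R^{-1}$, so that $g=e_j+Pg$. The affine function $\xi_j(s')=\xi^0_j-g\cdot s'$ is non-negative on $\overline\Sigma_\theta$ and vanishes at $s$. Therefore $g_k=\max_ig_i\geq1$ for every $k\notin Z$. For these $k$,
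\[g_k=(Pg)_k\leq(1-\ell_k)g_k,\]
so $\ell_k=0$. Then $y=0$, which contradicts $u>0$. Hence $s\gg0$, and admissibility gives $\xi\gg0$ and $v=0$.

\emph{Step 4: $\Omega$ is a point.} The set $u(\Omega)$ is an interval, and its maximum is positive by Step 1. Suppose it is a single value. By Step 3, each $\mu_j$ is then constant on the interval $s_j(\Omega)$. By H2-1, $\Omega$ is a point and the lemma follows.

It remains to exclude a nontrivial interval. We adapt an argument of Park and Pego \cite[Section 3]{PP} for a nonlocal gradient flow. By Sard's theorem there is a point $X^\star\in\Omega$ where $u$ is positive and is a regular value of every $\mu_j$. Let $h=(h_j)$ be the local inverses of the $\mu_j$ there. By Step 3, the points of $\Omega$ near $X^\star$ satisfy $s=h(u)$. As $\Omega$ is compact, connected and not a point, it contains an arc $s=h(r)$, $r\in J$, with $J$ an open interval. Move $X^\star$ onto this arc. For $r\in J$ we have $\one\cdot h(r)=1-\theta$ and $V(h(r))=V_\infty$.

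While $X$ is in a small ball $B$ around $X^\star$, we have $u\in J$ and $|s-h(u)|\leq C|v|$. Hence
\[V(s)-V_\infty=\sum_j\int_{h_j(u)}^{s_j}(\mu_j(r)-u)\,dr+u\,(\sigma-1+\theta)\leq C\rho^2,\]
where $\rho=(|v|^2+e^{-at})^{1/2}$. For large $K$, the function $W=V-V_\infty+Ke^{-at}$ decreases strictly to $0$. While $X\in B$, the last bound, (\ref{diss}) and (\ref{closed}) give
\[W\leq C\rho^2,\qquad \dot W\leq-c\rho^2,\qquad|\dot X|\leq C\rho .\]
So $|\dot X|\leq-C\frac{d}{dt}\sqrt W$ in $B$. The solution comes arbitrarily close to $X^\star$ at times when $W$ is arbitrarily small. After such a time it cannot leave $B$, and it has finite length. It thus converges, and $u(\Omega)$ is a single value after all. \qed

\begin{lem}\label{alg}
(i) If $\xi\gg0$, all principal minors of $L(\xi)$ of order less than $n$ are positive.

(ii) Suppose that $\xi\gg0$ on $\Sigma_\theta$ and that $\theta$ is not admissible. Then $Q_{\xi(\bar s)}$ takes both signs for some $\bar s\in\Sigma_\theta$. In particular $n\geq3$.
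\end{lem}

\noindent{\bf Proof (Lemma \ref{alg}).}
(i) Split the indices into non-empty sets $I$ and $J$. The determinant formula for a rank one update gives
\[\det L_{II}=\det R_{II}\;\Big(\prod_{i\in I}\xi_i\Big)\,\frac{g\cdot\xi_J}{\ell\cdot\xi},\qquad g^T=\ell_J^T-\ell_I^TR_{II}^{-1}R_{IJ}.\]
We have $g\geq0$ because $R_{IJ}\leq0$. From $\ell^T=\one^TR$ we also get $g^T=\one^T(R_{JJ}-R_{JI}R_{II}^{-1}R_{IJ})$. This Schur complement is invertible, so $g\neq0$ and $\det L_{II}>0$.

(ii) By (i), $Q_\xi(e_1)>0$, so we only need a negative value. Suppose there is none. Since $\theta$ is not admissible, $Q_{\xi(s)}(v)=0$ for some $s\in\Sigma_\theta$ and $v\notin\R\one$. Consider
\[F(\xi)=(\ell\cdot\xi)\,Q_\xi(v)=\sum_{j,k}(R^Tv)_j\,\ell_k\,(v_j-v_k)\,\xi_j\xi_k .\]
This quadratic form in $\xi$ has zero diagonal, so it is harmonic. It is non-negative on the open cone generated by $\xi(\Sigma_\theta)$, and vanishes at a point of that cone. Hence $F\equiv0$, which contradicts (\ref{centre}). \qed

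\begin{lem}\label{hopf}
Under the assumptions of Lemma \ref{alg}(ii), there are smooth functions $\mu_j$ satisfying H2-1 for which (\ref{reduced}) has a hyperbolic periodic orbit in $\Sigma_\theta$.
\end{lem}

\noindent{\bf Proof (Lemma \ref{hopf}).}
Take $\bar s$ from Lemma \ref{alg}, and write $L$ and $Q$ for the matrix and the form at $\xi(\bar s)$. For $d\in\R^n$ with no zero entry, set $D=\diag(d)$ and
\[\mu_j(s_j)=1+(s_j-\bar s_j)/d_j\quad\text{near }\bar s_j .\]
Since $L(\xi(s))\one\equiv0$, the point $\bar s$ is an equilibrium of (\ref{reduced}), with linearization $-LD^{-1}$ on $\one^\perp$. The eigenvalues $\lambda_1,\dots,\lambda_{n-1}$ are the roots of
\[\chi_d(\lambda)=\frac{\det(\lambda D+L)}{\lambda}=\sum_{k=0}^{n-1}a_k(d)\lambda^k,\qquad a_k(d)=\sum_{|I|=k+1}m_I\prod_{i\in I}d_i .\]
Here $m_I>0$ is the principal minor of $L$ complementary to $I$, the empty minor being $1$. We look for a $d$ at which a nondegenerate Hopf bifurcation occurs.

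\emph{Step 1: the two lowest coefficients.} Both kernels of $L$ equal $\R\one$, so its adjugate is $\kappa\one\one^T$ with $\kappa>0$. Thus $a_0=\kappa\,\one\cdot d$. Any $d\in\one^\perp$ can be written $d=Lv$, and then
\[(\lambda D+L)(\one-\lambda v)=-\lambda^2Dv .\]
Multiplying by the adjugate of $\lambda D+L$ and comparing the terms in $\lambda^2$ gives $a_1(d)=-\kappa\,d\cdot v=-\kappa Q(v)$. So $a_1$ is an indefinite quadratic form on $\one^\perp$, and its regular zeros form a non-empty hypersurface of $\one^\perp$.

No open piece of this hypersurface lies in a hyperplane $d_j=0$. Otherwise $a_1$ would vanish on $\one^\perp\cap\{d_j=0\}$, whereas $a_1(e_k-e_l)=-m_{\{k,l\}}\neq0$ for distinct $k,l\neq j$. Hence there is a ball $B\subset\R^n$, centred at a regular zero, that meets no coordinate hyperplane. The form $a_1$ takes both signs on $B\cap\one^\perp$.

\emph{Step 2: the Hurwitz determinant.} Write $\chi_d(\lambda)=E(\lambda^2)+\lambda O(\lambda^2)$ and
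\[\Delta(d)=a_{n-1}^{\,n-2}\prod_{i<k}(\lambda_i+\lambda_k).\]
By Orlando's formula \cite[Chapter XV]{G}, $\Delta$ is, up to sign, the Hurwitz determinant of order $n-2$. This is the determinant of the Sylvester matrix of $E$ and $O$, and it is a polynomial in $d$. We claim:
\begin{itemize}
\item[(A)] $\Delta$ has no repeated factor other than monomials.
\item[(B)] $\Delta$ does not vanish identically on $\one^\perp$.
\end{itemize}
Let $d_j=\tau^{w_j}$ with $w_1>\dots>w_n$, and let $\tau\to\infty$. As all $m_I$ are positive, $a_k$ has the order of $d_1\cdots d_{k+1}$. By the Newton polygon, the roots have the distinct orders $1/d_2,\dots,1/d_n$. So $\Delta$ has the order of
\[d_1^{\,n-2}\,d_2^{\,n-2}\,d_3^{\,n-3}\cdots d_n^{\,0}.\]
The corresponding statement holds for every ordering of the $w_j$. The Newton polytope of $\Delta$ is therefore the convex hull of the permutations of $(n-2,n-2,n-3,\dots,0)$. Each of its edges corresponds to the exchange of two consecutive weights. It is thus a translate of a segment $[e_i,e_k]$, and has lattice length one. Newton polytopes add under multiplication. A factor $F^2$, with $F$ not a monomial, would give an edge of lattice length at least two. This proves (A).

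For (B), keep $d_2,\dots,d_n$ as above and put $d_1=-(d_2+\dots+d_n)$. Then $a_0=0$, while $|a_k|$ still has the order of $|d_1\cdots d_{k+1}|$ for $k\geq1$. One root is $0$, and the others are non-zero with distinct orders. So $\Delta\neq0$ for large $\tau$.

\emph{Step 3: a simple imaginary pair.} Let $\nu(d)$ be the number of roots with positive real part. By (B), we can pick $d^\pm\in B\cap\one^\perp$ with $\pm a_1(d^\pm)>0$ and $\Delta(d^\pm)\neq0$. At these points the only root on the imaginary axis is the simple root $0$. Nearby, this root has the sign of $-a_0/a_1$. When $a_0$ increases through $0$, $\nu$ thus drops by one at $d^+$ and rises by one at $d^-$. It follows that one of the half balls $B\cap\{a_0>0\}$ and $B\cap\{a_0<0\}$ contains two points with $\Delta\neq0$ and different values of $\nu$.

By (A), the set $\{\Delta=0,\ \nabla\Delta=0\}$ has codimension at least two in $B$. We can join the two points, inside the half ball, by a path that avoids this set. Along the path $a_0a_{n-1}\neq0$. So at some point $\bar d$ of the path there are roots $\pm i\omega$ with $\omega>0$. There $\Delta=0$, and hence $\nabla\Delta\neq0$.

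If this pair were multiple, or if there were a second imaginary pair, $E$ and $O$ would have a common factor of degree two. Their Sylvester matrix would have corank at least two, which forces $\nabla\Delta=0$. So the pair is simple, and no other root is on the imaginary axis. Let $\lambda(d)$ be the continuation of $i\omega$. Near $\bar d$, $\Delta$ is the product of $\operatorname{Re}\lambda$ and a smooth function. Therefore $\lambda'=\partial\lambda/\partial(1/d_j)$ has non-zero real part for some $j$.

\emph{Step 4: the bifurcation.} Let $q$ and $q^*$ be the right and adjoint eigenvectors for $i\omega$, with $\langle q^*,q\rangle=1$. Then $\lambda'=-\langle q^*,Le_j\rangle q_j$, so $q_j\neq0$. Add $\eta(s_j-\bar s_j)^3$ to $\mu_j$. This leaves the linear and quadratic terms of (\ref{reduced}) unchanged, and adds the cubic term $-\eta(s_j-\bar s_j)^3Le_j$. By the standard formula \cite[Section 5.4]{K}, the first Lyapunov coefficient changes by $3\eta|q_j|^2\operatorname{Re}\lambda'/\omega$. Choose $\eta$ so that this coefficient is not zero.

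We now have a simple pair that crosses the imaginary axis transversally as $d_j$ varies, no other eigenvalue on the axis, and a non-zero first Lyapunov coefficient. The Hopf theorem \cite[Chapters 3 and 5]{K} gives arbitrarily small hyperbolic periodic orbits for suitable $d_j$ near $\bar d_j$. Finally, extend each $\mu_j$ from a neighbourhood of $\bar s_j$ to a smooth function satisfying H2-1. \qed

\noindent{\bf Proof (Theorem \ref{main}).}
Proposition \ref{threshold} and Lemma \ref{conv} show that (a) implies (b), and (b) clearly implies (c). Now let $\theta<\theta^\star$, and suppose that some output feedback regulates the web. We reach a contradiction in each of two cases.

\emph{Case 1: $\xi(\bar s)$ is not strongly positive for some $\bar s\in\Sigma_\theta$.} Take $\phi\equiv1$ and $\mu_j(s_j)=s_j/\bar s_j$. Let $(s^\star,x^\star)\gg0$ be the limit of a closed loop solution. Since $\frac{d}{dt}\ln(x_j/x_k)=\mu_j-\mu_k$, all the $\mu_j(s^\star_j)$ are equal. As $s^\star\in\Sigma_\theta$, this gives $s^\star=\bar s$. Next, $\ln x_j$ is bounded and $\mu_j\to1$, so $\int_0^\infty u=\infty$. By (\ref{balance}), $z\to0$. Hence $x^\star=\xi(\bar s)$, a contradiction.

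\emph{Case 2: $\xi\gg0$ on $\Sigma_\theta$.} We record one closed loop run, and then build an oscillating reactor that produces the same measurements.

Take any kinetics satisfying H2 with $\phi\equiv1$, and a strongly positive closed loop solution. Denote its signals by $u_0$, $y_0$ and $\sigma_0=1-\vartheta$. By (\ref{balance}) and regulation,
\[\dot\vartheta=y_0-u_0\vartheta,\qquad\vartheta(t)\to\theta,\qquad y_0(t)\to\bar y>0 .\]
Now let $\mu$ be given by Lemma \ref{hopf}. On the hyperplane $\ell\cdot p=1$, consider
\begin{equation}\label{replay}
\dot p=\frac{y_0(t)}{\vartheta(t)}\left(\frac{p\circ\mu(s)}{\ell\cdot(p\circ\mu(s))}-p\right),\qquad s=b-\vartheta(t)Rp .
\end{equation}
As $t\to\infty$, this field converges locally uniformly on $K_\theta$ to an autonomous one. The limit is a positive multiple of (\ref{reduced}), written in the variable $p=\xi(s)/\theta$. It therefore has a hyperbolic periodic orbit.

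Such an orbit has arbitrarily thin compact tubular neighbourhoods $\mathcal N$ bounded by an entrance face and an exit face, both crossed transversally (one may be empty). The exit face is not a deformation retract of $\mathcal N$ \cite{C}. For $t\geq T$ with $T$ large, (\ref{replay}) crosses the faces in the same directions. If all solutions starting in $\mathcal N$ at time $T$ left $\mathcal N$, following them to their exit would give such a deformation retraction. This is Wa\.zewski's principle, and it yields a solution $p(t)$ that stays in $\mathcal N$ for all $t\geq T$. It does not converge, because the limit field has no zero in $\mathcal N$.

Set $x=\vartheta p$ and $s=b-Rx$. For thin $\mathcal N$ and large $T$, this curve stays in a compact subset of $\mathrm{int}(\R_+^{2n})$. Choose a smooth positive function $\phi_0$ on $\R_+^{2n}$, equal to $1/(\ell\cdot(x\circ\mu(s)))$ on that subset, and put $\phi=y_0(t)\phi_0(s,x)$. Then H2 holds. Along the curve, $y=y_0$, $\sigma=\sigma_0$, and
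\[\dot x=(y_0-u_0\vartheta)p+\vartheta\dot p=\psi-u_0x,\qquad\dot s=u_0(b-s)-R\psi .\]
Shift time by $T$, and start the controller in the internal state it reached at time $T$ of the recorded run. Our curve is then a strongly positive closed loop solution that does not converge, a contradiction. So (c) implies (a).

\emph{Increasing kinetics.} Here $V$ is strictly convex on $\Sigma_\theta$. A strongly positive equilibrium has $u>0$, so it lies in $\M$, and it is a critical point of $V$ on $\Sigma_\theta$. There is thus at most one. By Lemma \ref{conv} it exists and attracts the open orthant. Denote it by $(s^\star,x^\star)$, with input $u^\star$. The function
\[\sum_j\int_{s_j^\star}^{s_j}(\mu_j(r)-u^\star)\,dr+K\delta\]
is positive definite near this point. The derivative of the sum is non-positive on $\M$, hence at most $C\delta$ nearby. By (\ref{delta}), the whole function is non-increasing near the equilibrium when $K$ is large. This proves stability. \qed

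\subsection{Comments on Hypotheses H1 and H2}

Hypotheses H1 mostly express a choice of units. Suppose that consuming one unit of substrate $j$ yields $A_{jk}\geq0$ units of substrate $k$ and $g_j\geq0$ units of gas. Suppose also that $A$ has spectral radius less than one, and that the gas potentials $w=(I-A)^{-1}g$ are positive. Measure each substrate by its gas potential and each population by the substrate consumed to form it, and divide by the potential of the feed. This gives (\ref{sys}) with $P_{jk}=A_{jk}w_k/w_j$. Arbitrary constant biomass yields are thus allowed.

Hypothesis H2-1 includes Monod and Haldane laws, and growth curves with any number of peaks. The factor $\phi$ stands for effects shared by all reactions, such as temperature or a general inhibitor. It plays the role of the arbitrary rate of \cite{MGB}. The proof uses it to hide oscillations from general controllers. The proportional law already fails below the threshold with $\phi\equiv1$.

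Uniqueness of the equilibrium does need an extra hypothesis. For a chain of two reactions, the equilibria solve $\mu_1(s_1)=\mu_2(1-\theta-s_1)$, and there can be any number of them. They all have the prescribed conversion.

\section{Computing the threshold}

\subsection{Chains}

The chain of length $n$ has $b=e_1$, $P_{j,j+1}=1$ for $j<n$, and no other non-zero entry. Thus $\ell=e_n$, and only the last rate is measured.

\begin{thm}\label{chain}
For the chain of length $n$,
\[\theta^\star=1-\frac{n}{\lfloor(n+1)^2/4\rfloor}.\]
For $n=2,3,4,5,6$ this equals $0,\ 1/4,\ 1/3,\ 4/9,\ 1/2$.
\end{thm}

\noindent{\bf Proof.}
On $\overline\Sigma_\theta$ we have $\xi_j=1-s_1-\dots-s_j\geq\theta>0$. The normalization in (\ref{form}) is $v_n=0$. With $v_0=0$ and $\xi_0=1$,
\[2Q_{\xi(s)}(v)=\sum_{j=0}^{n-1}\xi_j(v_{j+1}-v_j)^2-\sum_{j=1}^{n-1}s_jv_j^2 .\]
This form is affine in $s$, and it is positive definite at the vertex $(1-\theta)e_n$. So $\theta$ is admissible iff the form is positive semidefinite at each vertex $(1-\theta)e_k$ with $k<n$.

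At that vertex, $\xi_j=1$ for $j<k$ and $\xi_j=\theta$ for $j\geq k$. For fixed $v_k$, the minimum is reached when $v$ is linear on each side of $k$. It equals
\[\Big(\frac1k+\frac{\theta}{n-k}-(1-\theta)\Big)v_k^2 .\]
The bracket is non-negative iff $\theta\geq1-n/(k(n+1-k))$. The strongest of these conditions is obtained for $k=\lfloor(n+1)/2\rfloor$. \qed

\subsection{Acyclic webs}

For branched webs, the following bounds involve only the depth of the web and its smallest flux.

\begin{prop}\label{acyclic}
Let H1 hold, and suppose that the graph of $P$ has no directed cycle. Let $N$ be the largest number of reactions on a directed path, and let $\beta=\min_j\xi^0_j$. Then
\[1-\beta\ \leq\ \theta^\star\ \leq\ 1-\frac{4\beta}{N+5}.\]
\end{prop}

\noindent{\bf Proof.}
Follow a random particle that enters at $j$ with probability $b_j$, moves according to $P$, and leaves from $j$ with probability $\ell_j$. It visits $j$ with probability $\xi^0_j$. Started at $k$, it visits $j$ with probability $(R^{-1})_{jk}\leq1$, with equality for $k=j$. Let $\varepsilon=1-\theta$. The minimum of $\xi_j$ on $\overline\Sigma_\theta$ is then $\xi_j^0-\varepsilon$. This gives the lower bound. It also gives $\xi\geq(1-\varepsilon/\beta)\xi^0\gg0$ when $\varepsilon<\beta$.

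Let $\mathcal E(v)$ be the right-hand side of (\ref{form}) at $s=0$. It is the expected sum of the squared increments of $v$ along the particle's path, with the value $0$ before entry and after exit. A path through $j$ goes from $0$ to $v_j$ and back in at most $N+1$ increments. By the Cauchy--Schwarz inequality, it contributes at least $4v_j^2/(N+1)$. So $\mathcal E(v)\geq4\beta\max_jv_j^2/(N+1)$. For $\varepsilon<\beta$ and normalized $v$, (\ref{form}) now yields
\[2Q_{\xi(s)}(v)\geq\Big(1-\frac\varepsilon\beta\Big)\mathcal E(v)-\varepsilon\max_jv_j^2\geq\Big(\frac{4(\beta-\varepsilon)}{N+1}-\varepsilon\Big)\max_jv_j^2 .\]
The last bracket is positive when $\varepsilon<4\beta/(N+5)$. \qed

For long chains, Theorem \ref{chain} gives $1-\theta^\star\sim4/N$, so the constant $4$ cannot be improved.

\section{Illustrative Examples}

{\bf Example 1} (Anaerobic digestion). Model hydrolysis, acidogenesis, acetogenesis and methanogenesis as a chain of four reactions. If the prescribed conversion is at least $1/3$, law (\ref{law}) brings the reactor to a steady state with all four populations present. This holds for all kinetics in H2, even if every step is inhibited by its substrate. If each growth curve is of Monod type, or of Haldane type with its peak beyond $1-\theta$, the steady state is GAS.

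For a branched version, number the reactions as follows: hydrolysis 1, acidogenesis 2, acetogenesis 3, and methanogenesis from acetate 4 and from hydrogen 5. Take $b=e_1$ and the illustrative fractions
\[P_{12}=1,\qquad(P_{23},P_{24},P_{25})=(0.3,\,0.5,\,0.2),\qquad(P_{34},P_{35})=(2/3,\,1/3).\]
Then $\xi^0=(1,1,0.3,0.7,0.3)$ and $N=4$. Proposition \ref{acyclic} gives $0.7\leq\theta^\star\leq13/15$. The total methane flow therefore suffices to regulate this web at any conversion from $87\%$ upwards.

\medskip
\noindent{\bf Example 2} (Oscillations in three steps). Take the chain with $n=3$ and $\theta<1/4$. On $\M$, with $\phi\equiv1$, the closed loop is
\[\dot x_1=x_1\big(\mu_1(1-x_1)-\mu_3(x_2-\theta)\big),\qquad
\dot x_2=x_2\big(\mu_2(x_1-x_2)-\mu_3(x_2-\theta)\big).\]
We can choose $\bar s\in\Sigma_\theta$ with $\xi_1>4\xi_2$. Let the $\mu_j$ be affine near $\bar s_j$, with value $1$ and slopes $(-2\xi_2/\xi_1,\,1,\,1)$. The Jacobian has trace $0$ and determinant $\xi_2(\xi_1-4\xi_2)>0$. Locally the system is of planar Lotka--Volterra type, so the equilibrium is a centre. One inhibited step is thus enough to cause oscillations at every conversion below the threshold.

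\medskip
\noindent{\bf Example 3} (Instability without inhibition). Take the chain with $n=4$, $\phi\equiv1$ and $\theta<1/9$. Choose $\bar s\in\Sigma_\theta$ with $\xi_1>3\xi_2+6\xi_3$. A Monod function with value $1$ at $\bar s_j$ can have any slope in $(0,1/\bar s_j)$ there. We may therefore take slopes proportional to $(\epsilon,\,1/\xi_2,\,1/\xi_3,\,1/\xi_3)$. Up to a scaling of time, the characteristic polynomial of (\ref{reduced}) at $\bar s$ tends, as $\epsilon\to0$, to
\[\lambda^3+3\lambda^2+(2+\xi_2/\xi_3)\lambda+\xi_1/\xi_3 .\]
By the Routh--Hurwitz criterion, this polynomial has two roots with positive real part. For small $\epsilon$, the only strongly positive equilibrium is unstable. So some condition on the conversion is needed even for Monod kinetics.

\section{Discussion}

The law of \cite{MGB} was designed to cancel one unknown rate. In the webs studied here, it copes with any number of unknown rates, with the same single measurement and single input. The feed replaces what leaves as gas, which closes the web into a circulation. In (\ref{form}), this circulation gives the non-negative terms, and the washout of unconverted substrate gives the only negative one. At high conversion the circulation dominates, whatever the growth curves. When it does not, a more elaborate controller cannot restore the guarantee. This applies in particular to any adaptation of the gain from measurements of the total substrate.

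The theorem has limits. It does not cover biomass retention or decay, which are handled for one or two reactions in the works cited above. Nor does it cover competition for one substrate, or inhibition of a particular population by another substrate. The periodic orbits of Lemma \ref{hopf} persist under small $C^1$ changes of the $\mu_j$, but we have not shown that they can be made attracting. Finally, $\theta^\star$ is exact for the whole class H2, and a smaller class may have a lower threshold. For the proportional law on four steps with Monod kinetics, Theorem \ref{chain} and Example 3 place it between $1/9$ and $1/3$, and we do not know its value.

\end{document}
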